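# How Far Can Noise Push the Kaczmarz Iterates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the matrix and the right-hand side of a consistent linear system are both noisy, the randomized Kaczmarz (RK) iterates approach a mean-square horizon that shrinks with the noise. Their limit points behave differently. They need not approach the solution, and the known bounds on them can blow up as the noise tends to zero. This paper asks how far away they can be. For any consistent $m\times n$ system with Gaussian noise in all its entries, we confine the limit points, with high probability, to a ball whose radius depends on neither the matrix nor the noise level. For a solution of bounded norm, the radius is $m^{O(2^n)}$. The double exponential is necessary: there are matrices of condition number at most two for which, with constant probability, limit points remain at distance $m^{\Omega(2^n)}$ as the noise vanishes. A doubly exponential distance already occurs with $2n+1$ equations.

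**AMS subject classes.** 65F10, 65F35, 47H09, 60B20, 68W20

## 1 Introduction

The Kaczmarz algorithm solves a linear system by projecting onto one equation at a time. Suppose that a consistent system $Ax=b$, with $A\in\mathbb R^{m\times n}$, is available only through noisy data $\widetilde A$ and $\widetilde b$. If $\tilde a_i^\top$ are the rows of $\widetilde A$, the iterates are

$$x_{k+1}=x_k-\frac{\tilde a_{i(k)}^\top x_k-\tilde b_{i(k)}}{\|\tilde a_{i(k)}\|^2}\,\tilde a_{i(k)}.\tag{1}$$

The RK algorithm of Strohmer and Vershynin [16] draws the indices independently, with probabilities proportional to $\|\tilde a_i\|^2$. Its mean-square error was bounded in [14, 17] for noise in $b$, and in [3] for noise in both $A$ and $b$. See [6] for later work on such doubly noisy systems. Bergou, Boucherouite, Dutta, Li and Ma [4] allowed an arbitrary reference point. For full column rank, their result reads as follows.

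**Theorem 1** ([4], Section 2). *For every $x_*\in\mathbb R^n$, the RK iterates satisfy*

$$\mathbb E\|x_k-x_*\|^2\le\Big(1-\frac{\widetilde\sigma_{\min}^2}{\|\widetilde A\|_F^2}\Big)^k\|x_0-x_*\|^2+\frac{\|\widetilde Ax_*-\widetilde b\|^2}{\widetilde\sigma_{\min}^2}.$$

The authors of [4] go on to locate the limit points of $\{x_k\}$ by means of the balls with center $x_*$ and radius $\|\widetilde Ax_*-\widetilde b\|/\widetilde\sigma_{\min}$. These balls describe the iterates in mean square, but they need not contain every limit point. For the scalar equations $x=0$, $x=0$, $x=1$, the smallest ball has center $1/3$ and radius $\sqrt2/3$, while RK visits $1$ infinitely often.

That all the iterates lie in some ball goes back to Aharoni, Duchet and Wajnryb [1] and Meshulam [12]. We use the formulation of Bauschke and Tung.

**Theorem 2** ([2], Theorem 4.3). *For fixed $\widetilde A$ and $\widetilde b$, there is $C<\infty$ such that the iterates (1) satisfy $\|x_k\|\le\|x_0\|+C$ for every $x_0$ and every order of the rows.*

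The constant in [2], like those of Güntürk and Thao [7], is built from high powers of the inverse angles between subspaces spanned by rows. This is a serious loss for doubly noisy systems. If some $n$ rows of $A$ are dependent, as happens when a measurement is repeated, then noise of size $\eta$ creates angles of order $\eta$. Such bounds leave open whether the limit points escape to infinity as $\eta\to0$.

We therefore ask how far Gaussian noise can move the limit points from the solution. Our contributions, compared with earlier bounds in Table 1, are the following.

*(i)* **A radius independent of the matrix and of the noise level.** For every $A$, all limit points lie in the balls of [4] once $1/\widetilde\sigma_{\min}$ is replaced by $m^{O(2^n)}/\eta$. The residual at the true solution is proportional to $\eta$, so the noise level cancels. We state this in Section 2 and prove it in Sections 3 and 4.

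*(ii)* **Limit points at a doubly exponential distance.** In Section 5 we show that an exponent of order $2^n$ is necessary, even for a fixed well-conditioned matrix and $\eta\to0$. For fixed $n$, the best exponent of $m$ in (i) lies between $2^{n-1}$ and $2^{n+8}$. We do not determine its exact value.

| Quantity | Assumptions | Bound | Reference |
|---|---|---|---|
| Limiting root-mean-square error | full column rank | $\lVert r\rVert/\widetilde\sigma_{\min}$ | [4] |
| Farthest limit point | none | finite, depends on angles | [1, 2, 12] |
| Farthest limit point | any $A$, Gaussian noise | $m^{2^{n+8}}\lVert r\rVert/(\delta\eta)$, with probability $\ge1-\delta$ | Theorem 3 |
| Farthest limit point, $\eta\to0$ | suitable $A$, $m\ge4^n$ | at least $m^{2^{n-2}}/4$, with probability $\ge1/10$ | Theorem 6 |

**Table 1.** Distances from the reference point $x_*$, where $r=\widetilde b-\widetilde Ax_*$.

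### 1.1 Notations

Throughout, $m\ge n\ge2$. Norms are Euclidean, $B(x,R)$ is a closed ball, $e_i$ is a standard basis vector, and $\kappa(A)$ is the condition number. The entries of $G\in\mathbb R^{m\times n}$ and $h\in\mathbb R^m$ are independent standard Gaussians. For each $\eta>0$, the matrix $\widetilde A=A+\eta G$ almost surely has full column rank and no zero row.

Let $H_i=\{x:\tilde a_i^\top x=\tilde b_i\}$. An *orbit* is a sequence (1) with any choice of indices. A *word* $w$ is a finite list of indices, and $P_w$ is the affine map that performs the corresponding projections in order. The word is *spanning* if its rows span the whole space. In that case $P_w$ is a strict contraction, since its linear part preserves the norm only of vectors orthogonal to all these rows. We write $L(\widetilde A,\widetilde b)$ for the closure of the set of fixed points of spanning words.

## 2 Using the noise to confine the limit points

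We first record that the limit points depend only on the system.

**Lemma 1.** *If $\widetilde A$ has full column rank and no zero row, then for every $x_0$ the set of limit points of RK is almost surely $L(\widetilde A,\widetilde b)$.*

*Proof.* By Theorem 2, the iterates and $L$ are bounded. Almost surely every power of every word occurs infinitely often among the sampled indices. Hence the fixed point of every spanning word is a limit point. Moreover, the linear part $Q_k$ of the first $k$ steps tends to zero. For large $k$ these steps have a fixed point $p_k\in L$, and $x_k-p_k=Q_k(x_0-p_k)\to0$. ∎

Our main upper bound holds for all reference points and all row orders at once.

**Theorem 3.** *Let $A\in\mathbb R^{m\times n}$ be arbitrary, let $\eta>0$ and $0<\delta<1$, and put $\widetilde A=A+\eta G$. With probability at least $1-\delta$, for every $\widetilde b$, every $x_*$ and every orbit,*

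$$\|x_k-x_*\|\le\|x_0-x_*\|+R,\qquad R=\frac{m^{2^{n+8}}}{\delta\eta}\,\|\widetilde Ax_*-\widetilde b\|.$$

*In particular, $L(\widetilde A,\widetilde b)\subseteq B(x_*,R)$.*

The last assertion follows from the first by repeating a spanning word from $x_0=x_*$. For a consistent system with solution $x_*$, define

$$R_\eta=\max\{\|x-x_*\|:x\in L(A+\eta G,\,b+\eta h)\}.$$

**Corollary 1.** *Let $Ax_*=b$ and $\eta>0$. With probability at least $1-2\delta$,*

$$R_\eta\le\delta^{-1}m^{2^{n+8}}\big(\sqrt m+\sqrt{2\log(1/\delta)}\big)\sqrt{1+\|x_*\|^2}.$$

*Proof.* The residual $\eta(Gx_*-h)$ is $\eta\sqrt{1+\|x_*\|^2}$ times a standard Gaussian vector. The norm of that vector exceeds $\sqrt m+\sqrt{2\log(1/\delta)}$ with probability at most $\delta$. ∎

**Remark 1.** If some set $S$ of $n$ rows of $A$ is dependent, then $R_\eta$ does not tend to zero. Indeed, let $z^\top A_S=0$ with $z\ne0$. The solution $x$ of the corresponding noisy subsystem is a limit point, and it satisfies $z^\top G_Sx=z^\top h_S$. This hyperplane does not depend on $\eta$ and almost surely misses $x_*$.

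**Remark 2.** For square matrices, Sankar, Spielman and Teng [15] proved $\mathbb P(\|\widetilde A^{-1}\|\ge s)\le2.35\sqrt n/(s\eta)$. Theorem 3 has the same dependence on $\eta$ and $\delta$, but it cannot be obtained by locating the solutions of square subsystems. By a union bound, those typically lie within distance $m^{O(n)}$ when $\|x_*\|\le1$. Section 5 shows that limit points can lie much farther away.

## 3 Analysis of the path of the iterates

In a consistent system, each step decreases the squared distance to the solution by the square of the step length. We will replace the solution by a slowly varying point $F(x)$ that lies on every hyperplane through $x$. This introduces an error, namely the integral of $F$ along the path of the iterates. In this section we bound such integrals without reference to the angles between the rows.

### 3.1 Towers and vector fields

Fix $M\ge100$ and let $\Lambda_j=M^{2^{j-1}}$. Then

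$$\Lambda_{j+1}=\Lambda_j^2,\qquad\prod_{i<j}(1+\Lambda_i)=\frac{\Lambda_j-1}{M-1}\le\frac{\Lambda_j}2,\qquad\sum_j\Lambda_j^{-1}\le\frac1{99}.\tag{2}$$

A *tower* for $H_1,\dots,H_m$ consists of orthonormal coordinates $\xi_1,\dots,\xi_n$ and nonempty sets $\mathcal F_1,\dots,\mathcal F_n$ of affine functions with the following properties.

- **(T1)** Each $f\in\mathcal F_j$ is $\xi_j$ plus an affine function of $\xi_{j+1},\dots,\xi_n$. Each $H_i$ is the zero set of a member of $\mathcal F_1$.
- **(T2)** For $j<n$, the difference of any two members of $\mathcal F_j$ is a scalar multiple of a member of $\mathcal F_{j+1}$.
- **(T3)** We have $|\mathcal F_j|\le\Lambda_j$, and $\|\nabla f\|\le\Lambda_j$ for $f\in\mathcal F_j$.

Thus a tower records a pairwise elimination of the variables, as in the Fourier–Motzkin method.

Put $t_j(x)=\min_{f\in\mathcal F_j}|f(x)|$. This function is $\Lambda_j$-Lipschitz. We also define a convex combination $f_j^x$ of members of $\mathcal F_j$. If the values $f(x)$ are all nonzero and take both signs, choose members with the least positive and the greatest negative value, and let $f_j^x$ be their convex combination that vanishes at $x$. Otherwise, let $f_j^x$ be a member minimizing $|f(x)|$. Ties are broken arbitrarily.

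The next lemma lifts a map one coordinate at a time, an idea familiar from Lipschitz stratification [13]. In it, $\bar f$ denotes either $f$ throughout or the linear part $f-f(0)$ throughout.

**Lemma 2.** *Let $\Omega$ be $\mathbb R^n$ or a half-space $\{\pm\xi_n\ge\tau\}$. Let $(V_j,\dots,V_n)$ be an $\ell$-Lipschitz map on $\Omega$ depending only on $\xi_j,\dots,\xi_n$, and suppose that*

$$|\bar f(V(x))|\le\nu|f(x)|\qquad(x\in\Omega)\tag{3}$$

*for all $f\in\mathcal F_j$. Define $V_{j-1},\dots,V_1$ successively by $\bar f_i^x(V(x))=0$. Then (3) holds for all $f\in\mathcal F_1\cup\dots\cup\mathcal F_j$, and $\operatorname{Lip}V\le(\nu+\ell)\Lambda_j/2$.*

*Proof.* We use downward induction on $i<j$. Suppose that (3) holds on $\mathcal F_{i+1}$, and let $\ell_{i+1}$ be the Lipschitz constant of $(V_{i+1},\dots,V_n)$. Fix $\xi_{i+1},\dots,\xi_n$, and for $f\in\mathcal F_i$ write

$$f(x)=\xi_i-p_f,\qquad\bar f(V(x))=V_i-q_f.$$

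By (T2) and the induction hypothesis, $|q_f-q_{f'}|\le\nu|p_f-p_{f'}|$. As a function of $\xi_i$, the coordinate $V_i$ is the piecewise linear interpolant of the points $(p_f,q_f)$, extended by constants. It is therefore independent of ties and $\nu$-Lipschitz in $\xi_i$, which gives (3) on $\mathcal F_i$. It is continuous in $x$, because the nodes and values are continuous and the slopes are bounded.

Away from finitely many hyperplanes, we have locally either $V_i=q_f$ or

$$V_i=\theta q_f+(1-\theta)q_{f'},\qquad\theta f(x)+(1-\theta)f'(x)=0,$$

with $f,f'$ fixed. Differentiating the second identity gives $\|\nabla\theta\|\le\Lambda_i/|p_f-p_{f'}|$. Each $q_f$ is $\Lambda_i\ell_{i+1}$-Lipschitz. Hence $\operatorname{Lip}V_i\le\Lambda_i(\nu+\ell_{i+1})$, first locally and then on $\Omega$ by continuity. It follows that $\nu+\ell_i\le(1+\Lambda_i)(\nu+\ell_{i+1})$, and (2) completes the proof. ∎

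Let $u_1(x),\dots,u_n(x)$ be the basis dual to the gradients of the affine functions $f_1^x,\dots,f_n^x$. The $j$th coordinate of $u_j$ is $1$ and its later coordinates vanish. Back substitution and (2) give $\|u_j\|\le\Lambda_j$.

Apply Lemma 2 to $(t_j,0,\dots,0)$, with linear parts and $\nu=1$. The resulting field is $v_j=t_ju_j$, so

$$\operatorname{Lip}v_j\le\Lambda_j^2,\qquad|\langle\nabla f,v_j(x)\rangle|\le|f(x)|\quad(f\in\mathcal F_i,\ i\le j).\tag{4}$$

### 3.2 Integrals along an orbit

**Theorem 4.** *Suppose that the hyperplanes have a tower. Let $\gamma$ be the polygonal path through an orbit $x_0,\dots,x_k$, and let $\mathcal E=\sum_{l<k}\|x_{l+1}-x_l\|^2$. For every Lipschitz map $F:\mathbb R^n\to\mathbb R^n$,*

$$\Big|\int\langle F(\gamma)-F(x_0),d\gamma\rangle\Big|\le\Lambda_n^{62}\operatorname{Lip}(F)\,\mathcal E.$$

For $F(x)=x$, this is a displacement inequality of the kind studied by Kirchheim, Kopecká and Müller [9, 10]. We need fields that are not gradients, whose integrals depend on the whole path. The induction on sets of coordinates below is in the spirit of Fefferman's work on Whitney extension [5].

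*Proof.* Parametrize $\gamma$ by arclength, assuming that its length is positive. Let $\mu$ be the measure with density $\operatorname{dist}(\gamma,H_i)$ on each step toward $H_i$. Its total mass is $\mathcal E/2$. Each step is normal to its hyperplane, so (4) gives, for every interval $I$,

$$\Big|\int_I\langle v_j(\gamma),d\gamma\rangle\Big|\le\mu(I).\tag{5}$$

**Step 1: a tree of intervals.** The root is the whole parameter interval, and its radius is the length of $\gamma$. Given an interval $I$ of radius $\rho_I$, start at its left endpoint and cut whenever $\gamma$ first reaches distance $\rho_I/2$ from its position at the previous cut. The pieces of positive length are the children of $I$, and they have radius $\rho_I/2$.

Let $y_I$ be the initial point of $\gamma$ on $I$, and let $\Delta_I$ be its displacement. Then $\gamma(I)\subseteq B(y_I,\rho_I)$. Call $I$ *full* if $\|\Delta_I\|=\rho_I$. Every child except possibly the last is full, and the first child of a full interval is full.

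Let $\beta(I)$ be the sum of $\rho_J^2$ over the full proper descendants $J$ of $I$. It is finite because $\gamma$ has finite length. We claim that

$$\Big|\int_I\langle F(\gamma)-F(y_I),d\gamma\rangle\Big|\le2\operatorname{Lip}(F)\,\beta(I).\tag{6}$$

The sums $\sum_J\langle F(y_J),\Delta_J\rangle$ over successive generations below $I$ converge to $\int_I\langle F(\gamma),d\gamma\rangle$. In passing from one generation to the next, a first child contributes no change. Any other child $J$ contributes at most $2\operatorname{Lip}(F)\rho_J^2$, which we charge to its full left sibling. This proves (6).

Call an index $j$ *pinned* on $I$ if $t_j(y_I)\le\Lambda_j^6\rho_I$, and *free* otherwise. If $j$ is free, then $t_j\ge t_j(y_I)/2$ on $\gamma(I)$. Thus $j$ stays free on all descendants, and along any branch of the tree,

$$\sum_{I:\ j\text{ free on }I}\frac{\rho_I}{t_j(y_I)}\le4\Lambda_j^{-6}.\tag{7}$$

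**Step 2: a dichotomy.** Every full interval $I$ has at least one of the following properties.

- (a) Some free $j$ satisfies $|\langle u_j(y_I),\Delta_I\rangle|\ge\rho_I\Lambda_j^{-2}$.
- (b) Some pinned $j$ satisfies $t_j(\gamma(s))>\rho_I\Lambda_j^{-8}$ at some $s\in I$.

Suppose that both fail, and drop the subscript $I$. Write $\gamma(s)-y=\sum_j\alpha_j(s)u_j(y)$. By duality, $|\alpha_j|\le\Lambda_j\rho$. We show by downward induction that $|\alpha_j|\le\rho\Lambda_j^{-6}$ for every pinned $j$.

For $s\in I$, choose $f\in\mathcal F_j$ with $|f(\gamma(s))|\le\rho\Lambda_j^{-8}$. Then $|f(y)|\le2\Lambda_j\rho$, and

$$f(\gamma(s))=f(y)+\alpha_j(s)+\sum_{i>j}\alpha_i(s)\langle\nabla f,u_i(y)\rangle.$$

If $i>j$ is free, (4) gives $|\langle\nabla f,u_i(y)\rangle|\le2\Lambda_j\Lambda_i^{-6}\le\Lambda_i^{-5}$. If $i>j$ is pinned, this inner product is at most $\Lambda_i^2$ in absolute value, and the induction hypothesis applies. In either case the $i$th term is at most $\rho\Lambda_i^{-4}$ in absolute value. Therefore

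$$|\alpha_j(s)+f(y)|\le3\rho\Lambda_j^{-8}.$$

The range of $\alpha_j$ is an interval containing zero, and we have covered it by at most $\Lambda_j$ intervals of length $6\rho\Lambda_j^{-8}$. Hence $|\alpha_j|\le6\rho\Lambda_j^{-7}\le\rho\Lambda_j^{-6}$, completing the induction.

At the right endpoint of $I$ we have $\rho^2=\sum_j\alpha_j\langle u_j(y),\Delta\rangle$. The $j$th term is at most $\rho^2/\Lambda_j$, by the bound just proved if $j$ is pinned and by the failure of (a) if $j$ is free. This contradicts (2).

**Step 3: intervals with property (a).** For $S\subseteq\{1,\dots,n\}$, let $W_S<\infty$ be the sum of $\rho_I^2$ over the full intervals whose pinned indices all belong to $S$. If (a) holds with index $j$, then (4), (5) and (6) give

$$t_j(y_I)\rho_I\Lambda_j^{-2}\le|\langle v_j(y_I),\Delta_I\rangle|\le\mu(I)+2\Lambda_j^2\beta(I),$$

and so

$$\rho_I^2\le\frac{\rho_I}{t_j(y_I)}\big(\Lambda_j^2\mu(I)+2\Lambda_j^4\beta(I)\big).$$

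If $I$ is counted in $W_S$, so is every interval counted in $\beta(I)$. We sum over $I$, exchange the order of summation and use (7). The intervals with property (a) contribute to $W_S$ at most

$$\sum_j\big(2\Lambda_j^{-4}\mathcal E+8\Lambda_j^{-2}W_S\big)\le\frac{\mathcal E}4+\frac{W_S}2.\tag{8}$$

**Step 4: intervals with property (b).** Let $I$ satisfy (b) with index $j$ at time $s$. Choose $d$ with $\Lambda_j^{15}\le2^d<2\Lambda_j^{15}$, and consider the $d$th generation below $I$. Its first interval is full.

This generation has no run of more than $d$ consecutive intervals that are not full. To see this, let $J_1,\dots,J_q$ be such a run. Each $J_l$ shares its right endpoint with its nearest full ancestor $I_l\subseteq I$. The first descendant of $I_l$ in this generation is full, so it lies to the left of $J_1$. Thus $I_1,\dots,I_q$ are distinct proper ancestors of $J_1$ within $I$, and $q\le d$.

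Consequently, some full $J$ in this generation satisfies $\|y_J-\gamma(s)\|\le(d+1)\rho_J$. For this $J$,

$$t_j(y_J)>\big(\Lambda_j^7-(d+1)\Lambda_j\big)\rho_J>\Lambda_j^6\rho_J,$$

so $j$ is free on $J$. The pair $(j,J)$ determines $I$, and $\rho_I^2\le4\Lambda_j^{30}\rho_J^2$. Hence the intervals with property (b) contribute at most $4\sum_{j\in S}\Lambda_j^{30}W_{S\setminus\{j\}}$ to $W_S$.

Together with (8), this yields

$$W_S\le\frac{\mathcal E}2+8\sum_{j\in S}\Lambda_j^{30}W_{S\setminus\{j\}}.$$

Induction on $|S|$ and (2) give $W_S\le\frac{\mathcal E}2\prod_{j\in S}\Lambda_j^{31}\le\frac{\mathcal E}2\Lambda_n^{62}$. Applying (6) to the root proves the theorem. ∎

## 4 Bounding the orbits

### 4.1 With a family of towers

We now construct the slowly varying substitute for a solution. One tower provides it wherever the last coordinate is large, so $n$ towers provide it outside a ball.

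**Theorem 5.** *Suppose that each vector of an orthonormal basis $q_1,\dots,q_n$ is the last coordinate direction of a tower for $H_1,\dots,H_m$. Suppose also that $|f(0)|\le\lambda$ for every function in these towers. Then every orbit starting at zero stays in $B(0,20n^{3/2}\Lambda_n^{63}\lambda)$.*

*Proof.* We may assume $\lambda>0$. Put $\tau=9n\Lambda_n^{63}\lambda$. In the $l$th tower, every $f\in\mathcal F_n$ satisfies $|f(x)|\ge\tau/2$ on the two half-spaces $\pm\langle x,q_l\rangle\ge\tau$. On each of them, apply Lemma 2 with $j=n$, $V_n=0$, $\bar f=f$ and $\nu=2\lambda/\tau$. We obtain a map $F_l$ such that, on each half-space,

$$\operatorname{Lip}F_l\le\lambda\Lambda_n/\tau,\qquad F_l(x)\in H_i\ \text{ whenever }x\in H_i.$$

The defining equations give $|V_i|\le\lambda+\Lambda_i\|(V_{i+1},\dots,V_n)\|$, so $\|F_l\|\le\lambda\Lambda_n$ by (2).

To combine these maps, set

$$\omega_l(x)=\big(|\langle x,q_l\rangle|-\tau\big)_+,\qquad\chi_l=\frac{\omega_l}{\max(\tau,\omega_1+\dots+\omega_n)},\qquad F=\sum_l\chi_lF_l,$$

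where each product is extended by zero. We have $\sum_l\chi_l\le1$, with equality if $\|x\|\ge2\sqrt n\,\tau$. Also, $\sum_l\|\nabla\chi_l\|\le2n/\tau$ almost everywhere. Therefore

$$\|F\|\le\lambda\Lambda_n,\qquad\operatorname{Lip}F\le\frac{3n\lambda\Lambda_n}{\tau}=\frac1{3\Lambda_n^{62}},$$

and $F(x)\in H_i$ whenever $x\in H_i$ and $\|x\|\ge2\sqrt n\,\tau$.

Consider any orbit $x_0,\dots,x_k$ for which $x_1,\dots,x_k$ have norm at least $2\sqrt n\,\tau$. Each step $x_{l+1}-x_l$ is orthogonal to $x_{l+1}-F(x_{l+1})$. Thus

$$\|x_k\|^2-\|x_0\|^2=-\mathcal E+2\sum_{l<k}\langle F(x_{l+1}),x_{l+1}-x_l\rangle.$$

The sum differs from $\int\langle F(\gamma),d\gamma\rangle$ by at most $\operatorname{Lip}(F)\mathcal E/2$. By Theorem 4,

$$\|x_k\|^2-\|x_0\|^2-2\langle F(x_0),x_k-x_0\rangle\le-\mathcal E+(2\Lambda_n^{62}+1)\operatorname{Lip}(F)\,\mathcal E\le0.$$

This says that $\|x_k-F(x_0)\|\le\|x_0-F(x_0)\|$, so $\|x_k\|\le\|x_0\|+2\lambda\Lambda_n$.

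For an orbit starting at zero, apply this estimate from its most recent visit to $B(0,2\sqrt n\,\tau)$. Every iterate then has norm at most $2\sqrt n\,\tau+2\lambda\Lambda_n\le20n^{3/2}\Lambda_n^{63}\lambda$. ∎

### 4.2 With Gaussian noise

It remains to build the towers. Each stage of the elimination uses a fresh Gaussian vector, and normalization removes the scale of the earlier stages. This is why only one power of $1/\eta$ appears.

*Proof of Theorem 3.* Let $K(\widetilde A)$ be the supremum of $\|x_k\|$ over all orbits from zero of all systems $\widetilde Ax\approx r$ with $\|r\|\le1$. By translation, scaling and the nonexpansiveness of projections, every orbit of $\widetilde Ax\approx\widetilde b$ satisfies

$$\|x_k-x_*\|\le\|x_0-x_*\|+K(\widetilde A)\|\widetilde Ax_*-\widetilde b\|.$$

It therefore suffices to bound $K(\widetilde A)$.

Take $M=m^7$. Let $q_1,\dots,q_n$ be a uniformly random orthonormal basis, independent of $G$. Starting from $\mathcal Y_1=\{e_1,\dots,e_m\}$, define

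$$\mathcal Z_j=\Big\{\frac y{\langle y,\widetilde Aq_j\rangle}:y\in\mathcal Y_j\Big\},\qquad\mathcal Y_{j+1}=\{z-z':z,z'\in\mathcal Z_j,\ z\ne z'\}.\tag{9}$$

We have $|\mathcal Z_j|\le m^{2^{j-1}}$. The dimension of the span drops by at most one at each stage, so these sets are nonempty for $j\le n$.

The set $\mathcal Y_j$ depends only on $\widetilde Aq_1,\dots,\widetilde Aq_{j-1}$. Given these vectors and the basis, $\langle y,\widetilde Aq_j\rangle$ is Gaussian with standard deviation $\eta\|y\|$. Thus the denominators are almost surely nonzero, and each normalized vector has norm greater than $s$ with probability at most $1/(\eta s)$.

Carry out (9) for all $n$ cyclic shifts of the basis, and let $\zeta$ be the largest norm of a vector in any of the sets $\mathcal Z_1,\dots,\mathcal Z_n$. A union bound gives

$$\mathbb P(\zeta>s)\le\frac{2n\,m^{2^{n-1}}}{\eta s}.\tag{10}$$

For any $r$, let $\mathcal F_j$ consist of the functions $x\mapsto\langle z,\widetilde Ax-r\rangle$ with $z\in\mathcal Z_j$. They satisfy (T1), (T2) and $|f(0)|\le\zeta\|r\|$. For (T3), we need $\|\widetilde A^\top z\|\le\Lambda_j$, a condition that does not involve $r$.

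Now condition on $\widetilde A$ and $q_1,\dots,q_{j-1}$. The vector $q_j$ is uniform on the unit sphere of a subspace containing $\widetilde A^\top y$ for every $y\in\mathcal Y_j$. In dimension at most $n$, a coordinate of a uniform unit vector has absolute value less than $u<1$ with probability at most $\sqrt n\,u$. So each gradient bound fails with probability at most $\sqrt n/\Lambda_j$. Given $\widetilde A$, the probability of any failure in any of the $n$ constructions is at most

$$n^{3/2}\sum_j(m/M)^{2^{j-1}}\le\frac12.$$

When there is no failure, Theorem 5 gives $K(\widetilde A)\le20n^{3/2}\Lambda_n^{63}\zeta$. Since $K(\widetilde A)$ does not depend on the basis,

$$\mathbb P\big(K(\widetilde A)>20n^{3/2}\Lambda_n^{63}s\big)\le2\,\mathbb P(\zeta>s).$$

Take $s=4n\,m^{2^{n-1}}/(\delta\eta)$. By (10), with probability at least $1-\delta$,

$$K(\widetilde A)\le\frac{80n^{5/2}m^{442\cdot2^{n-1}}}{\delta\eta}\le\frac{m^{2^{n+8}}}{\delta\eta}.\qquad∎$$

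## 5 Limit points at a doubly exponential distance

The number of vectors in (9) can square at each stage. We now show that the iterates can carry out this elimination themselves.

**Theorem 6.** *Suppose that one of the following holds:*

- *(i) $m\ge p\,2^{n-1}+n$ for an integer $p\ge2$, and $N=p^{2^{n-1}}$;*
- *(ii) $m\ge2n+1$, and $N=2^{\binom{n-1}{\lfloor n/2\rfloor}}$.*

*Then there is $A\in\mathbb R^{m\times n}$ with $\kappa(A)\le2$ such that, for the system $Ax=0$, with probability at least $1/10$,*

$$\liminf_{\eta\to0}R_\eta\ge N/4.$$

If $m\ge4^n$, we may take $p\ge\sqrt m$ in (i), which gives $N\ge m^{2^{n-2}}$. For the same systems, the horizon in Theorem 1 is $O(\eta)$.

The proof uses two lemmas. For a matrix $B$ without zero rows and a spanning word $w$, let $\mathcal E_{B,w}(c)$ be the sum of the squared steps in one pass of $w$ for $Bx\approx c$, starting at its fixed point. This is a quadratic form in $c$. We write $\mathcal E_{B,w}(c,c')$ for the associated symmetric bilinear form.

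**Lemma 3.** *Let $B\in\mathbb R^{m\times(n-1)}$ have no zero row, and let $w$ be spanning for $B$. Fix $G$ and $h$, and let $g$ be the last column of $G$. If $\mathcal E_{B,w}(g)>0$, then for $A=[B,0]$, $b=0$ and $x_*=0$,*

$$\liminf_{\eta\to0}R_\eta\ge\frac{|\mathcal E_{B,w}(g,h)|}{\mathcal E_{B,w}(g)}.$$

*Proof.* Let $S$ be the matrix that selects the rows listed in $w$. For a system $Xx\approx c$, let $T_X$ be the lower triangular part of $SXX^\top S^\top$, including the diagonal. The steps in one pass from $x$ are multiples of the selected rows, with coefficient vector $\alpha$ satisfying $T_X\alpha=S(c-Xx)$. Hence

$$P_wx=x+X^\top C_X(c-Xx),\qquad C_X=S^\top T_X^{-1}S.$$

Reversing the word replaces $C_X$ by $C_X^\top$.

Put $C=C_B$. The matrix $B^\top CB$ is invertible because $w$ is spanning. Define

$$Z=C-CB(B^\top CB)^{-1}B^\top C.$$

At the fixed point $y$ for $By\approx c$, we have $Zc=S^\top\alpha$ and $B^\top S^\top\alpha=0$. Since $T_B+T_B^\top$ is $SBB^\top S^\top$ plus its diagonal,

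$$c^\top Zc=(c-By)^\top S^\top\alpha=\alpha^\top T_B\alpha=\tfrac12\mathcal E_{B,w}(c).\tag{11}$$

Now let $X=A+\eta G=[B_\eta,\eta g]$ and $c=\eta h$. In the variables $x=(\eta y,\xi)$, the fixed point equation is

$$[B_\eta,g]^\top C_X\,(h-B_\eta y-\xi g)=0.$$

As $\eta\to0$, we have $B_\eta\to B$ and $C_X\to C$. The limiting system is nonsingular, because its Schur complement is $g^\top Zg>0$. So for small $\eta$ the fixed point is unique, $w$ is spanning for $X$, and

$$\xi\to\frac{g^\top Zh}{g^\top Zg}.$$

For the reversed word, the limit is $g^\top Z^\top h/g^\top Zg$. By (11), the average of the two limits is $\mathcal E_{B,w}(g,h)/\mathcal E_{B,w}(g)$. Both fixed points belong to $L$, which proves the lemma. ∎

For $B\in\mathbb R^{m\times d}$, define $\mathcal Y_j(B)$ and $\mathcal Z_j(B)$ by (9), using the $j$th column of $B$ in place of $\widetilde Aq_j$ and omitting quotients with zero denominator. The next proof uses long alternations to imitate additional projections, a device also used in [11].

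**Lemma 4.** *Suppose that the first column of $B\in\mathbb R^{m\times d}$ consists of ones, and let $\varepsilon>0$. There is a positive diagonal matrix $D$ such that, for each $y\in\mathcal Y_{d+1}(B)$, some spanning word $w$ and some $\theta>0$ satisfy*

$$\big|\theta\,\mathcal E_{BD,w}(c)-\langle y,c\rangle^2\big|\le\varepsilon\|c\|^2\qquad(c\in\mathbb R^m).$$

*Proof.* We use induction on $d$, and may assume that $\mathcal Y_{d+1}(B)$ is nonempty. If $d=1$, then $y=e_i-e_{i'}$, and the word $(i,i')$ has $\mathcal E(c)=2(c_i-c_{i'})^2$.

For $d>1$, write $B=[\mathbf 1,B']$, and let $Q$ have the members of $\mathcal Z_2(B)$ as its rows. The first column of $QB'$ consists of ones. By (9), each $y\in\mathcal Y_{d+1}(B)$ equals $Q^\top y'$ for some $y'\in\mathcal Y_d(QB')$. The induction hypothesis gives one matrix $D'$, and for each $y$ a word $w'$, such that a multiple of $\mathcal E_{QB'D',w'}(Qc)$ is as close as we wish to $\langle y,c\rangle^2$.

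Put $D=\operatorname{diag}(1,sD')$ with $s>0$, and write $x=(\xi,x')$. The hyperplanes of $BDx\approx sc$ are

$$H_i=\{\xi=s\phi_i(x')\},\qquad\phi_i(x')=(c-B'D'x')_i.$$

Each hyperplane of the reduced system $QB'D'x'\approx Qc$ has the form $H'=\{\phi_i=\phi_{i'}\}$. As $s\to0$, the projection onto $H_i\cap H_{i'}$ converges to the projection onto $\{0\}\times H'$.

For fixed $s$, alternating between $H_i$ and $H_{i'}$ converges to the projection onto their intersection. By Pythagoras, the sum of the squared steps converges to the squared distance to that intersection. All these limits are limits of linear maps or quadratic forms in $(x,c)$.

Replace each letter of $w'$ by such an alternation, long enough that its errors tend to zero with $s$, and call the result $w_s$. Then $P_{w_s}$ converges to the strict contraction $(\xi,x')\mapsto(0,P_{w'}x')$. Its sum of squared steps converges to $\xi^2$ plus that of $w'$. Hence $w_s$ is spanning for small $s$, the fixed points converge, and

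$$s^2\mathcal E_{BD,w_s}(c)\to\mathcal E_{QB'D',w'}(Qc).$$

There are finitely many $y$, so one small $s$ serves for all of them. ∎

*Proof of Theorem 6.* We first construct a matrix with many elimination vectors. Choose positive weights $\omega_{d,i}$ for $0\le i\le d\le n-2$. Define a triangular array of vectors in $\mathbb R^{n-1}$ by

$$\varphi_{0,0}=0,\qquad\varphi_{d+1,i}=e_{n-1-d}+\sum_{l<i}\frac{\varphi_{d,l}}{\omega_{d,l}}\quad(0\le i\le d+1).$$

For $d\ge1$, the first nonzero entry of $\varphi_{d,i}$ is a $1$ in position $n-d$. Moreover,

$$\varphi_{d,i}=\omega_{d,i}(\varphi_{d+1,i+1}-\varphi_{d+1,i}).\tag{12}$$

Each row of $B$ will have a label $i\in\{0,\dots,n-1\}$ and will equal $\varphi_{n-1,i}^\top$.

A *path* is a sequence $\pi=(i_0,\dots,i_{n-1})$ with $i_0=0$ and increments in $\{0,1\}$. Its weight is $\omega_\pi=\prod_{d\le n-2}\omega_{d,i_d}$. Assign to each path any row $a(\pi)$ with label $i_{n-1}$. We claim that

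$$y=\sum_\pi(-1)^{i_{n-1}}\omega_\pi\,e_{a(\pi)}\tag{13}$$

is a nonzero multiple of a member of $\mathcal Y_n(B)$.

To see this, attach $e_{a(\pi)}$ to each path, and attach vectors to its initial segments by the weighted differences in (12). A segment ending at $(d,i)$ receives a vector $z$ with $B^\top z=\varphi_{d,i}$. By downward induction, $z\in\mathcal Z_{n-d}(B)$ for $d\ge1$. The root receives $\pm y$. This vector is nonzero because paths assigned to the same row have the same sign.

**Case (i).** Take all weights equal to one, and give each of the $k=2^{n-1}$ paths its own $p$ rows. Normalizing (13) gives a set $U$ of $N=p^k$ unit vectors. If two assignments differ on $\nu$ paths, the corresponding vectors have inner product $1-\nu/k$.

We use a second moment argument, as in random number partitioning [8]. Let $g$ and $h$ be independent standard Gaussian vectors indexed by the rows of $B$. Let $X$ count the $u\in U$ with $|\langle u,g\rangle|\le1/N$. Since $N\ge4$, we have $0.77\le\mathbb EX\le0.8$.

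For a pair with $\nu\ge1$, the joint density of the two inner products is at most $\sqrt{k/\nu}/(2\pi)$. For a uniformly chosen pair, $\nu$ is binomial with parameters $k$ and $1-1/p$. Therefore

$$\mathbb E\big[\sqrt{k/\nu}\,;\,\nu\ge1\big]\le\Big(\mathbb E\frac{2k}{\nu+1}\Big)^{1/2}\le\Big(\frac{2k}{(k+1)(1-1/p)}\Big)^{1/2}\le2.$$

It follows that $\mathbb EX^2\le\mathbb EX+4/\pi$, and so $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2>1/4$. On this event, choose such a $u$ using $g$ alone. Then $|\langle u,h\rangle|>1/4$ with conditional probability greater than $0.8$. In particular,

$$\mathbb P\Big(\max_{u\in U}\frac{|\langle u,h\rangle|}{|\langle u,g\rangle|}>\frac N4\Big)>\frac1{10}.\tag{14}$$

**Case (ii).** Let $B$ have $n+1$ rows. Give its first two rows the label $r=\lfloor n/2\rfloor$, and use every other label once. There are $k=\binom{n-1}r$ paths ending at $r$. If such a path increases at depths $d_1<\dots<d_r$ in $\{0,\dots,n-2\}$, call $\sum_l\binom{d_l}l$ its rank. By the combinatorial number system, the ranks are $0,\dots,k-1$, each occurring once.

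Set

$$\psi_0=0,\qquad\psi_{d+1}(i)=\sum_{l=1}^i\binom dl,\qquad\omega_{d,i}=2^{\psi_d(i)-\psi_{d+1}(i)}.$$

The rank of a path ending at $r$ is

$$\sum_{d\le n-2}\big(\psi_{d+1}(i_{d+1})-\psi_{d+1}(i_d)\big)=\psi_{n-1}(r)+\log_2\omega_\pi.$$

These paths therefore have weights proportional to $1,2,\dots,2^{k-1}$. By assigning each of them to row 1 or row 2, we can make $(y_1,y_2)$ proportional to $(\theta,1-\theta)$ for any $\theta\in\{0,\frac1{N-1},\dots,1\}$, where $N=2^k$.

Multiplying a row of the matrix by $T$ gives the same hyperplanes as dividing the corresponding entry of $c$ by $T$. Apply this to all rows except the first two. As $T\to\infty$, the rescaled vectors (13) tend to nonzero multiples of the vectors $u=\theta e_1+(1-\theta)e_2$. Let $U$ be the set of these $u$.

With probability greater than $0.23$, the numbers $g_1$ and $g_2$ lie in $[-1,1]$ and have opposite signs. In that case, some $u\in U$ satisfies $|\langle u,g\rangle|\le1/(N-1)\le2/N$. Since $\|u\|\ge1/\sqrt2$, the conditional probability that $|\langle u,h\rangle|>1/2$ exceeds $0.47$. So (14) holds again.

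**Conclusion.** In both cases, Lemma 4 gives a sequence of rescalings of $B$, each with a spanning word for every $u\in U$, whose normalized quadratic forms converge to $\langle u,\cdot\rangle^2$. Almost surely, the ratios in Lemma 3 are eventually defined and converge to $|\langle u,h\rangle|/|\langle u,g\rangle|$. By (14) and Fatou's lemma, there is one rescaling $\widehat B$ for which some ratio exceeds $N/4$ with probability at least $1/10$. Lemma 3 gives the required lower bound for $[\widehat B,0]$.

Finally, add arbitrary nonzero rows until there are $m-n$ rows, and append a large multiple of the $n\times n$ identity. This makes $\kappa(A)\le2$. Adding equations preserves all the fixed points already found, so the lower bound persists. ∎
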